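# Reduction of Thin Feasible Sets in Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of reduction treats a convex program with a thin feasible set by restricting it to decreasing affine manifolds through one feasible point. We determine what fraction of the possible decrease of the objective, measured from that point, such manifolds can be guaranteed to retain. The feasible set is assumed to be bounded and to have a Slater point. The point and the manifolds must serve for every convex objective that is constant along the discarded directions; other convex objectives incur an additive error. If $k$ dimensions are discarded and $r$ are kept, the best guarantee is exactly $1/\min\{r,k+1\}$, however thin the set. If step $i$ discards $d_i$ further dimensions, then nonincreasing fractions $\lambda_i$ can be guaranteed simultaneously, for any number of variables, if and only if $\sum d_i\lambda_i/(1-\lambda_i)\le 1$. An algorithm attains the fraction $(1-\eta)/(k+1)$ by solving a number of convex programs bounded in terms of $k$ and $\eta$ alone.

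**Key Words.** Convexity, method of reduction, thin feasible sets, inscribed ellipsoids, affine selections.

## 1. Introduction

The subject of this paper is the convex program

$$\text{(P)}\qquad \text{minimize } f^0(x),\qquad \text{subject to } f^p(x)\le 0,\quad p=1,\dots,m,$$

with convex $f^0,\dots,f^m:R^n\to R$, feasible set $S$, and optimal value $\mu$. For faithfully convex constraints, Wolkowicz's method of reduction (Ref. 1) repairs a failure of Slater's condition. Its central routine, Algorithm B, takes a feasible point $\bar x$ and produces affine manifolds

$$\bar x+D_1\supset \bar x+D_2\supset\cdots,$$

all of which contain $S$. The same idea underlies facial reduction; see Refs. 2 and 3.

It is also proposed in Ref. 1 to run the method with a tolerance when Slater's condition holds but $S$ is *thin*, and to regard the reduced feasible set as an approximation of $S$. The manifolds then cut $S$ instead of containing it. We ask how much of a thin feasible set can survive this, when $\bar x$ and the manifolds are chosen as well as possible.

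One might expect the loss to vanish with the thickness. However, take the tetrahedron

$$2|x_1|\le 1+x_3/\epsilon,\qquad 2|x_2|\le 1-x_3/\epsilon. \tag{1}$$

As $\epsilon\downarrow0$, it tends to the square $|x_1|+|x_2|\le1$ in the plane $x_3=0$. Its section by this plane is always $|x_1|,|x_2|\le 1/2$. From the origin, the objective $x_1$ can be decreased by 1 in the tetrahedron, but only by $1/2$ in the section.

The tetrahedron is a known example of a convex multifunction without an affine selection. Wąsowicz (Ref. 4) showed that local affine selections do exist in finite dimensions. Quantitative results are available in two settings. If $S$ is centrally symmetric and $k$ dimensions are discarded, the projection theorem of Kadec and Snobar (Ref. 5) yields the fraction $1/(1+\sqrt k)$. For general $S$, John's theorem (Ref. 6) yields bounds in terms of the number $r$ of dimensions kept. Related estimates concern Euclidean balls in sections and projections (Refs. 7 and 8) and affine policies in robust optimization (Ref. 9).

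In a typical reduction, $S$ has no symmetry, $r$ is large, and there are several steps. We obtain exact bounds for this case, which to our knowledge are new. The proof adapts John's argument. Similar determinant criteria, for a subspace and for nested models, are used in the design of experiments (Refs. 10 and 11).

Section 2 defines the retained fraction. Section 3 constructs nested manifolds which retain nonincreasing fractions $\lambda_1,\dots,\lambda_t$ whenever

$$\sum_{i=1}^t d_i\,\frac{\lambda_i}{1-\lambda_i}\le 1, \tag{2}$$

where $d_i$ is the number of dimensions discarded at step $i$. Section 4 shows that (2) is necessary once $n\ge 2\sum(d_i+1)-1$, even for linear constraints. It also settles the one-step problem in every dimension. In particular, the fraction $1/(k+1)$ is available for each $k$ separately, but no fixed multiple of it can be guaranteed for all $k$ from one point. Section 5 gives a finite algorithm for one step and shows that discarding one direction at a time can lose a factor $2^k$.

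## 2. Preliminaries

Throughout, $S$ is bounded and Slater's condition holds. Thus, $S$ is a convex body, and its interior is the set of Slater points (Ref. 12, Theorem 7.6). If Slater's condition fails and the constraints are faithfully convex, the exact method of Ref. 1 can be applied first. We write $\|\cdot\|$ for the Euclidean norm, $\mathcal N(\cdot)$ for null space, and

$$h(y)=\max\{y\cdot x:x\in S\}.$$

Projections are linear, but need not be orthogonal.

The directions to be discarded form a subspace $L$. The *thickness* of $S$ along $L$ is

$$\epsilon(L)=\max\{\|x-x'\|: x,x'\in S,\ x-x'\in L\}.$$

For $\bar x\in S$ and a subspace $D$, we let $\mu_D$ be the minimum of $f^0$ on $S\cap(\bar x+D)$.

**Definition 2.1.** Let $\bar x\in S$, let $D$ be a complement of $L$, and let $P$ be the projection onto $D$ along $L$. The pair $(\bar x,D)$ *retains* the fraction $\lambda\in(0,1]$ *modulo* $L$ if

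$$\bar x+\lambda P(x-\bar x)\in S,\qquad\text{for all }x\in S. \tag{3}$$

This property is invariant under affine changes of variables. Its meaning for (P) is as follows.

**Lemma 2.1.** (a) Let $(\bar x,D)$ retain $\lambda$ modulo $L$. Suppose that $|f^0(x)-f^0(x')|\le\omega$ whenever $x,x'\in S$ and $x-x'\in L$. Then,

$$f^0(\bar x)-\mu_D\ \ge\ \lambda\,[f^0(\bar x)-\mu]-\omega. \tag{4}$$

(b) Conversely, let $\bar x\in S$, $\lambda\in(0,1]$, and $\dim D\le n-\dim L$. If (4) holds with $\omega=0$ for every linear $f^0$ vanishing on $L$, then $(\bar x,D)$ retains $\lambda$ modulo $L$.

**Proof.** (a) Let $x$ solve (P). The point in (3) and the point $\bar x+\lambda(x-\bar x)$ are feasible and differ by a vector of $L$. The first lies in $\bar x+D$. At the second, $f^0$ is at most $(1-\lambda)f^0(\bar x)+\lambda\mu$.

(b) The hypothesis compares the support functions of $\lambda(S-\bar x)$ and $(S-\bar x)\cap D$ on $L^\perp$. By separation,

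$$\lambda(S-\bar x)\subset[(S-\bar x)\cap D]+L.$$

The left side has interior points, so $D$ is a complement of $L$. Applying $P$ gives (3). □

If $f^0$ has Lipschitz constant $M$ on $S$, we may take $\omega=M\epsilon(L)$. Part (a) also applies if $f^0$ is within $\omega/2$, on $S$, of a function constant along $L$. This is the situation described by the numerical rank of a function in Ref. 1.

**Lemma 2.2.** Let $Q$ be a projection onto $L$, let $\bar x\in S$, and let $\rho>0$. If

$$\bar x-\rho\,Q(x-\bar x)\in S,\qquad\text{for all }x\in S,$$

then $(\bar x,\mathcal N(Q))$ retains $\lambda=\rho/(1+\rho)$ modulo $L$.

**Proof.** Since $(1-\lambda)\rho=\lambda$, we have

$$\bar x+\lambda(I-Q)(x-\bar x)=\lambda x+(1-\lambda)[\bar x-\rho Q(x-\bar x)]\in S.\qquad\square$$

**Remark 2.1.** In one favorable case, the loss does vanish with the thickness. Suppose that $\|(I-P)(x-\bar x)\|\le\epsilon$ on $S$. Suppose also that each constraint is either exactly constant along $D$, or has Lipschitz constant $M$ and satisfies $f^p(\bar x)\le-\delta<0$. A constraint of the second kind is at most $-(1-\lambda)\delta+\lambda M\epsilon$ at the point in (3). Hence, $\lambda=\delta/(\delta+M\epsilon)$ is retained. No such splitting of the constraints is assumed below.

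We need the following case of John's multiplier rule.

**Theorem 2.1.** (*John, Ref. 6*). Let the coefficients of the inequalities $c_\xi\cdot w\le\delta_\xi$ depend continuously on $\xi$ in a compact metric space, and let some $w$ satisfy all of them strictly. Suppose that $F$ is continuously differentiable near $\bar w$ and has a local maximum there, subject to these inequalities. Then, $\nabla F(\bar w)$ is a nonnegative combination of finitely many $c_\xi$ with $c_\xi\cdot\bar w=\delta_\xi$.

## 3. Calculating the Manifolds

Fix linearly independent vectors $v_1,\dots,v_K$ and positive weights $\rho_1,\dots,\rho_K$. We consider $n\times K$ matrices $A$ whose $j$th column $a_j$ lies in

$$V_j=\operatorname{span}\{v_1,\dots,v_j\},$$

and we let $\alpha_j$ be the coefficient of $v_j$ in $a_j$. All the manifolds will be read off from the multipliers of one convex program in the variables $(x,A)$:

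$$\text{(E)}\qquad\text{maximize }\sum_{j=1}^K\rho_j\log\alpha_j,\qquad\text{subject to } x+Az\in S\ \text{ for all }\|z\|\le1.$$

**Lemma 3.1.** The program (E) has a solution $(\bar x,A)$, and $a_1,\dots,a_j$ is a basis of $V_j$ for each $j$. Moreover, there are a $K\times n$ matrix $T$, finitely many unit vectors $z_l\in R^K$, and affine functions $s_l$, nonnegative on $S$, such that, for all $x$,

$$\sum_l s_l(x)=\sum_j\rho_j,\qquad \sum_l s_l(x)z_l=-T(x-\bar x), \tag{5}$$

and

$$TA=\operatorname{diag}(\rho_1,\dots,\rho_K). \tag{6}$$

**Proof.** The feasible pairs with all $\alpha_j\ge0$ form a compact set. Since $S$ has interior points, some of these pairs have all $\alpha_j>0$. A maximizer $(\bar x,A)$ of $\prod\alpha_j^{\rho_j}$ on this set therefore has all $\alpha_j>0$. This proves the first assertion.

The constraints of (E) can be written as

$$y\cdot(x+Az)\le h(y),\qquad \|y\|=\|z\|=1.$$

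They hold strictly when $x\in\operatorname{int}S$ and $A=0$. We apply Theorem 2.1 and absorb the multipliers into the vectors $y$. This gives finitely many pairs $(y_l,z_l)$ with

$$y_l\cdot(\bar x+Az_l)=h(y_l),\qquad\|z_l\|=1.$$

If $U$ is upper triangular, then the $j$th column of $AU$ lies in $V_j$, and its coefficient of $v_j$ is $U_{jj}\alpha_j$. Testing the multiplier equation on the direction $(d,AU)$, we obtain

$$\sum_j\rho_jU_{jj}=\sum_l y_l\cdot(d+AUz_l), \tag{7}$$

for all $d\in R^n$ and all upper triangular $U$. The choice $U=0$ gives

$$\sum_l y_l=0. \tag{8}$$

Since $z_l$ maximizes $y_l\cdot Az$ on the unit ball, we have $A^\top y_l=\gamma_lz_l$ with $\gamma_l\ge0$. With $d=0$, equation (7) says that $\sum\gamma_lz_lz_l^\top$ agrees with $\operatorname{diag}(\rho_j)$ on and above the diagonal. Both matrices are symmetric, so

$$\sum_l\gamma_lz_lz_l^\top=\operatorname{diag}(\rho_1,\dots,\rho_K). \tag{9}$$

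Now, set

$$T=\sum_l z_ly_l^\top,\qquad s_l(x)=h(y_l)-y_l\cdot x=\gamma_l-y_l\cdot(x-\bar x).$$

Then, $s_l\ge0$ on $S$, and (6) is (9). The first identity in (5) follows from (8) and the trace of (9). The second follows from $\sum\gamma_lz_l=A^\top\sum y_l=0$. □

**Theorem 3.1.** Let $\{0\}=L_0\subset L_1\subset\dots\subset L_t$ be subspaces, with $d_i=\dim L_i-\dim L_{i-1}\ge1$. Let $1>\lambda_1\ge\dots\ge\lambda_t>0$ satisfy (2). Then, there are a point $\bar x\in S$ and subspaces $D_1\supset\dots\supset D_t$ such that, for every $i$:

(a) $(\bar x,D_i)$ retains $\lambda_i$ modulo $L_i$;

(b) every point of $S$ is within $\epsilon(L_i)(1-\lambda_i)/(2\lambda_i)$ of $\bar x+D_i$;

(c) $\bar x+D_i$ contains a Slater point of (P).

**Proof.** Let $K=\dim L_t$. Choose $v_1,\dots,v_K$ so that each $L_i$ is one of the $V_j$, and put

$$\rho_j=\lambda_i/(1-\lambda_i),\qquad\text{for }\dim L_{i-1}<j\le\dim L_i.$$

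These weights are nonincreasing, and $\sum\rho_j\le1$ by (2). Take $\bar x$, $A$, $T$ from Lemma 3.1. By (5),

$$\|T(x-\bar x)\|\le1,\qquad\text{for all }x\in S. \tag{10}$$

Define the nested subspaces

$$D_i=\{d\in R^n:(Td)_j=0\text{ for }j\le\dim L_i\}.$$

Fix $i$, and let $k=\dim L_i$. By (6), the map

$$Qd=\sum_{j\le k}\rho_j^{-1}(Td)_j\,a_j$$

is the projection onto $L_i$ with null space $D_i$. Given $x\in S$, define $z\in R^K$ by

$$z_j=(\rho_k/\rho_j)\,(T(x-\bar x))_j\quad(j\le k),\qquad z_j=0\quad(j>k).$$

By (10) and the monotonicity of the weights, $\|z\|\le1$. Therefore,

$$\bar x\pm\rho_kQ(x-\bar x)=\bar x\pm Az\in S.$$

Lemma 2.2 now gives (a). These two feasible points differ by a vector of $L_i$, so $2\rho_k\|Q(x-\bar x)\|\le\epsilon(L_i)$, which gives (b).

Finally, $Q(S-\bar x)$ contains $\pm a_1,\dots,\pm a_k$. Hence, 0 lies in its relative interior, which equals $Q(\operatorname{int}S-\bar x)$ by Theorem 6.6 of Ref. 12. This is (c). □

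For linear constraints $g_p\cdot x\le\delta_p$, the constraints of (E) are simply

$$g_p\cdot x+\|A^\top g_p\|\le\delta_p,\qquad p=1,\dots,m.$$

The case $t=1$ of Theorem 3.1 gives the fraction $1/(k+1)$, where $k=\dim L_1$. When few dimensions are kept, the classical John decomposition does better. We include the short argument.

**Theorem 3.2.** If $r=n-\dim L\ge1$, then some pair $(\bar x,D)$ retains $1/r$ modulo $L$.

**Proof.** Let $\pi:R^n\to R^r$ be linear with null space $L$. Apply Lemma 3.1 to the convex body $\pi S$, with $K=r$ and all $\rho_j=1/r$. Call the solution $(\bar u,A)$. Here $A$ is invertible, so $AT=I/r$ by (6).

Choose $x_l\in S$ with $\pi x_l=\bar u-Az_l$. By (5), the affine map

$$\psi(u)=\sum_l s_l(u)x_l$$

sends $\pi S$ into $S$ and satisfies

$$\pi\psi(u)=\bar u+(u-\bar u)/r.$$

Let $\Psi$ be its linear part, and put $\bar x=\psi(\bar u)$ and $P=r\Psi\pi$. Then, $\pi\bar x=\bar u$ and $\pi P=\pi$. Hence, $P$ is a projection with null space $L$. For $x\in S$,

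$$\bar x+P(x-\bar x)/r=\psi(\pi x)\in S.$$

We take $D$ to be the range of $P$. □

## 4. Sharpness of the Bounds

We work with the simplex

$$S=\Big\{x\in R^{n+1}:x\ge0,\ \sum_c x_c=1\Big\},$$

regarded as a convex body in its affine hull. All subspaces lie in the hyperplane $\sum x_c=0$, and $e_c$ denotes a coordinate vector.

A *block of order* $d$ is a set $J$ of $2d+2$ coordinates, divided into pairs $J_0,\dots,J_d$. We associate with it the vectors $w_j=\sum_{c\in J_j}e_c$ and the $d$-dimensional subspace

$$L(J)=\operatorname{span}\{w_1-w_0,\dots,w_d-w_0\}.$$

The tetrahedron (1), with the $x_3$-axis, corresponds to a single block of order 1.

**Lemma 4.1.** Let $J$ be a block of order $d$. Let $L=L(J)+L'$, where the vectors of $L'$ vanish on $J$. If $(\bar x,D)$ retains $\lambda$ modulo $L$, then

$$d\lambda\le(1-\lambda)\sum_{c\in J}\bar x_c. \tag{11}$$

**Proof.** A vector $v\in L$ has equal coordinates on the pair $J_j$. Call their common value $\tau_j(v)$. Then,

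$$\sum_{j=0}^d\tau_j(v)=0,\qquad\text{for all }v\in L. \tag{12}$$

Let $Q$ be the projection onto $L$ along $D$. Condition (3), at the vertex $e_c$, gives

$$\lambda e_c+(1-\lambda)\bar x-\lambda Q(e_c-\bar x)\ge0.$$

If $J_j=\{c,c'\}$, then coordinate $c'$ of this inequality reads

$$\lambda\,\tau_j(Q(e_c-\bar x))\le(1-\lambda)\bar x_{c'}.$$

Summing over all $c\in J$, we get

$$\lambda\sum_{j=0}^d\tau_j(Q(w_j-2\bar x))\le(1-\lambda)\sum_{c\in J}\bar x_c. \tag{13}$$

Since $Q$ fixes $w_j-w_0$,

$$Q(w_j-2\bar x)=(w_j-w_0)+Q(w_0-2\bar x).$$

By (12), the last term contributes nothing to the sum in (13). Also, $\tau_j(w_j-w_0)$ equals 1 for $j\ge1$ and 0 for $j=0$. Thus, the left side of (13) is $d\lambda$. □

Each block therefore demands a share of the coordinates of $\bar x$, and these shares add up to at most 1.

**Theorem 4.1.** Let $d_1,\dots,d_t\ge1$, $n\ge2\sum(d_i+1)-1$, and $\epsilon>0$. There are a simplex $S\subset R^n$ and subspaces $\{0\}=L_0\subset\dots\subset L_t$, with $\dim L_i-\dim L_{i-1}=d_i$ and $\epsilon(L_t)\le\epsilon$, which have the following property. If $\bar x\in S$ and $(\bar x,D_i)$ retains $\lambda_i$ modulo $L_i$ for every $i$, then all $\lambda_i<1$ and (2) holds. The $D_i$ need not be nested.

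**Proof.** Among the $n+1$ coordinates, choose disjoint blocks $J^1,\dots,J^t$ of orders $d_1,\dots,d_t$. Put

$$L_i=L(J^1)+\dots+L(J^i).$$

Lemma 4.1, applied to $J^i$ and $L_i$, gives $\lambda_i<1$ and

$$d_i\lambda_i/(1-\lambda_i)\le\sum_{c\in J^i}\bar x_c.$$

Summation over $i$ yields (2).

Now, identify the affine hull of $S$ with $R^n$. Apply the linear map which multiplies $L_t$ by a small positive number and fixes $L_t^\perp$. This map preserves each $L_i$ and the retained fractions, and it makes $\epsilon(L_t)$ as small as we wish. □

Lemma 4.1 applies equally to $J^i$ and $L_l$, for any $l\ge i$. Hence, (2) remains necessary with $\max_{l\ge i}\lambda_l$ in place of $\lambda_i$, and nothing was lost by assuming monotonicity in Theorem 3.1.

**Theorem 4.2.** Let $r,k\ge1$. The largest fraction which can be retained, for every convex body $S\subset R^{r+k}$ and every $k$-dimensional subspace $L$, is

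$$1/\min\{r,k+1\}.$$

The value is unchanged if $S$ is required to be a polytope with $\epsilon(L)\le\epsilon$, for any given $\epsilon>0$.

**Proof.** Theorems 3.1 and 3.2 show that this fraction can be retained. For $r=1$, there is nothing more to prove. For $r\ge k+1$, Theorem 4.1 with $t=1$ gives the upper bound.

Let $2\le r\le k$. Take $S'\subset R^{2r-1}$ and $L'$ from Theorem 4.1, with $t=1$, $d_1=r-1$, and thickness at most $\epsilon/2$. Put

$$S=S'\times[0,\delta]^{k-r+1},\qquad L=L'\times R^{k-r+1},$$

with $\delta>0$ so small that $\epsilon(L)\le\epsilon$. Let $\kappa$ be the coordinate map onto $R^{2r-1}$.

Suppose that $(\bar x,D)$ retains $\lambda$ modulo $L$. Then, $\kappa D+L'=R^{2r-1}$ and $\dim\kappa D\le r$, so $\kappa D$ is a complement of $L'$. The corresponding projection $P'$ satisfies $P'\kappa=\kappa P$. Applying $\kappa$ to (3), we see that $(\kappa\bar x,\kappa D)$ retains $\lambda$ for $S'$ modulo $L'$. Hence, $\lambda\le1/r$. □

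By Lemma 2.1(b), these upper bounds concern optimal values of linear programs, and they apply to every affine manifold of the given dimension.

**Corollary 4.1.** For a sequence $\lambda_1\ge\lambda_2\ge\dots>0$, the following are equivalent.

(a) There is a constant $c>0$ such that, for all $n$, all $S$, and all chains $L_1\subset\dots\subset L_t$ with $\dim L_i=i$, nested manifolds through one point retain the fractions $c\lambda_i$ from that point.

(b) $\sum\lambda_i<\infty$.

**Proof.** If (a) holds, Theorem 4.1 gives $c(\lambda_1+\dots+\lambda_t)\le1$ for every $t$. If (b) holds, choose $c$ with $c\sum\lambda_i\le1/2$. Then, the numbers $c\lambda_i$ satisfy (2), and Theorem 3.1 applies. □

Thus, fractions of order $1/(k\log^2(k+1))$ can be guaranteed for all $k$ at once, while fractions of order $1/(k\log(k+1))$ cannot.

**Remark 4.1.** The point $\bar x$ must be chosen with regard to $L$. Take one block of order 1, and let $\bar x$ be the barycenter of the simplex, which is also its analytic center. Then, (11) gives $\lambda\le4/(n+5)$, whereas a suitable point allows $\lambda=1/2$.

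**Remark 4.2.** Theorem 4.2 is a sharp form of the local selection theorem of Ref. 4. Let a multifunction from $R^r$ to $R^k$ have a convex body as its graph, and let $C$ be its domain. Then, it has an affine selection on a homothetic copy of $C$ with ratio $1/\min\{r,k+1\}$, and no larger ratio can be guaranteed. To see this, take $S$ to be the graph and $L=\{0\}\times R^k$.

## 5. Method of Approximate Reduction

For general constraints, (E) is semi-infinite. We now give a finite algorithm for one step, whose subproblems use only $k+1$ copies of the constraints of (P). It replaces the ellipsoid by a simplex parallel to $L$. The use of a simplex of large volume is classical (e.g., Ref. 13). The initialization follows Betke and Henk (Ref. 14), and the iteration resembles Khachiyan's rounding method (Ref. 15).

Let $\dim L=k\ge1$ and $0<\eta<1$. A *frame* is a tuple $X=(x_0,\dots,x_k)$ of points of $S$ with all $x_j-x_0\in L$. In the variables $x_0\in R^n$ and $x_j-x_0\in L$, the frames are described by the constraints $f^p(x_j)\le0$. These satisfy Slater's condition. We assume that the subproblems below are solved exactly, together with their Kuhn–Tucker multipliers.

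**Algorithm**

*Initialization.* For $j=1,\dots,k$, choose a nonzero $c_j\in L$ orthogonal to $u_1,\dots,u_{j-1}$. Let $(q_j,u_j)$ maximize $c_j\cdot u$, subject to $q\in S$, $q+u\in S$, $u\in L$. Start from the frame

$$x_0=(q_1+\dots+q_k)/k,\qquad x_j=x_0+u_j/k.$$

*General step.* Let $b_1,\dots,b_k\in L$ be the basis dual to $x_1-x_0,\dots,x_k-x_0$. Find a frame $X'$ attaining

$$\theta=\max_{X'}\ \sum_{j=1}^k b_j\cdot(x_j'-x_0'). \tag{14}$$

The Kuhn–Tucker conditions provide vectors $y_0,\dots,y_k$ with

$$\sum_{j=0}^k y_j=0,\qquad y_j-b_j\in L^\perp\quad(j\ge1), \tag{15}$$

where $y_j$ is a nonnegative combination of subgradients at $x_j'$ of the constraints binding there. In particular, $y_j\cdot x_j'=h(y_j)$.

*Case (i).* If $\theta>k/(1-\eta)$, replace $X$ by

$$(1-\tau)X+\tau X',\qquad \tau=\eta/(2k^2\theta),$$

and repeat the general step.

*Case (ii).* Otherwise, stop, and set

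$$\beta_j=\frac{1+y_j\cdot(x_j'-x_j)}{1+\theta},\qquad\bar x=\sum_{j=0}^k\beta_jx_j,\qquad D=\{y_0,\dots,y_k\}^\perp.$$

The first equation in (15) plays the role of system (10) of Ref. 1. In both, a nonnegative combination of subgradients vanishes. Here, the subgradients are taken at $k+1$ points instead of one.

**Lemma 5.1.** In Case (ii), the pair $(\bar x,D)$ retains $1/(1+\theta)$ modulo $L$.

**Proof.** By (15),

$$\sum_{j=0}^k y_j\cdot x_j'=\theta,\qquad\sum_{j=0}^k y_j\cdot x_j=k,\qquad y_j\cdot(x_j-x_i)=1\quad(i\ne j).$$

The first two identities give $\sum\beta_j=1$. Since $y_j\cdot x_j'=h(y_j)$, each $\beta_j$ is positive, so $\bar x\in S$. The third identity gives $y_j\cdot(x_j-\bar x)=1-\beta_j$. Hence, for $x\in S$,

$$y_j\cdot(x-\bar x)\le y_j\cdot(x_j'-x_j)+1-\beta_j=\theta\beta_j. \tag{16}$$

Again by (15), the map

$$Qd=\sum_{j=1}^k(y_j\cdot d)(x_j-x_0)=\sum_{j=0}^k(y_j\cdot d)\,x_j$$

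is the projection onto $L$ along $D$. We have

$$\bar x-\theta^{-1}Q(x-\bar x)=\sum_{j=0}^k\big[\beta_j-\theta^{-1}y_j\cdot(x-\bar x)\big]x_j.$$

By (15) and (16), this is a convex combination of feasible points. Lemma 2.2 applies with $\rho=1/\theta$. □

**Theorem 5.1.** The algorithm stops after solving at most

$$k+1+6k^3\eta^{-2}\ln k$$

convex programs. Its output retains the fraction $(1-\eta)/(k+1)$ modulo $L$.

**Proof.** Since $S$ has interior points, $c_j\cdot u_j>0$. Scale $c_j$ so that $c_j\cdot u_j=1$, and measure a frame by

$$v(X)=\big|\det\big(c_i\cdot(x_j-x_0)\big)_{i,j=1}^k\big|.$$

For the initial frame, the matrix is triangular, and $v=k^{-k}$. For any frame, the entries have modulus at most 1, by the choice of the $u_i$. Hadamard's inequality gives $v\le k^{k/2}$. Thus, $\ln v$ can increase by at most $\frac32k\ln k$ in total.

Consider a step in Case (i), and let $G_{ij}=b_i\cdot(x_j'-x_0')$ for $i,j\ge1$. Then, $\operatorname{tr}G=\theta>k$. The frame with $x_j'$ in position $i$ and $x_0'$ in all other positions has value $G_{ij}$ in (14). Exchanging the roles of these two points gives the value $-G_{ij}$. Hence, $|G_{ij}|\le\theta$, and, in the Frobenius norm,

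$$\|G-I\|_F^2=\|G\|_F^2-2\theta+k\le k^2\theta^2.$$

The step multiplies $v$ by $|\det(I+H)|$, where $H=\tau(G-I)$. We have

$$\|H\|_F\le\frac{\eta}{2k}\le\frac12,\qquad\operatorname{tr}H=\tau(\theta-k)>\tau\eta\theta=\frac{\eta^2}{2k^2}.$$

Since $|\operatorname{tr}H^l|\le\|H\|_F^l$ for $l\ge2$, the logarithmic series gives

$$\ln\det(I+H)\ge\operatorname{tr}H-\|H\|_F^2>\frac{\eta^2}{4k^2}.$$

So the frames remain nondegenerate, and Case (i) occurs at most $6k^3\eta^{-2}\ln k$ times. The initialization and the last step account for $k+1$ further programs.

At termination, $1/(1+\theta)\ge(1-\eta)/(k+1)$. A pair which retains a fraction also retains all smaller ones, so Lemma 5.1 completes the proof. □

**Example 5.1.** Discarding one direction at a time can be exponentially worse. Let $S=[-1,1]^n$ and $k<n$, and put

$$v_j=e_j-e_{j+1}-\dots-e_n,\qquad D_j=\{e_1,\dots,e_j\}^\perp,\qquad D_0=R^n.$$

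At stage $j$, apply the algorithm within $D_{j-1}$ to the cube $S\cap D_{j-1}$ and the line spanned by $v_j$. With $c_1=v_j$, the initial frame is $(-v_j,v_j)$, and $\theta=1$. One admissible choice in (15) is $y_1=-y_0=e_j/2$. The output is then $(0,D_j)$, which retains $1/2$ of the current cube.

The projection at stage $j$ sets coordinate $j$ to zero and adds its old value to all later coordinates. The composition of the first $k$ projections is the projection onto $D_k$ along $L=\operatorname{span}\{v_1,\dots,v_k\}$. It maps

$$(1,\dots,1)\quad\text{to}\quad(0,\dots,0,2^k,\dots,2^k).$$

Thus, $(0,D_k)$ retains no more than $2^{-k}$ modulo $L$. This is Wilkinson's example of growth in Gaussian elimination (Ref. 16). For the same directions, Theorem 3.1 gives nested manifolds which all retain $1/(k+1)$.

## 6. Conclusions

For a bounded feasible set with a Slater point, we have found the exact worst-case loss caused by reduction to affine manifolds through one point. One step retains $1/\min\{r,k+1\}$. Several steps are governed by (2), which is always sufficient, and is necessary when $n\ge2\sum(d_i+1)-1$. Neither thinness nor faithful convexity improves these bounds, since arbitrarily thin polytopes attain them.

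The loss comes from insisting on exact feasibility. By Theorem 3.1(b), with $t=1$ and $\lambda_1=1/(k+1)$, every feasible point is within $k\epsilon(L)/2$ of the manifold. Suppose that the objective and the constraints have Lipschitz constant $M$. If the constraints of the reduced program are relaxed by $Mk\epsilon(L)/2$, its value is at most $\mu+Mk\epsilon(L)/2$.

The subproblems of Section 5 are themselves posed over the thin set. The algorithm is therefore best suited to a feasible set which is to be used with many objectives.

Two questions remain open. We do not know the exact replacement for (2) when $t\ge2$ and $n$ is small. Also, Theorem 4.1 uses the common point $\bar x$ in an essential way. We do not know whether nested manifolds can always retain fractions of order $1/k$, for all $k$, when each manifold is allowed its own starting point.
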